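\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gram}{Gram}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
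\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Multivariate large deviations and additivity for Boolean entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pan derived the Boolean entropy of one random variable from large deviation principles for two random matrix models, in which the number of nonzero eigenvalues tends to infinity but is negligible compared with the dimension. In the same regime, we prove full large deviation principles for the joint noncommutative law of any fixed number of independent copies of either model. The potential $V$ is any continuous function with $\liminf_{|x|\to\infty}V(x)/\log x^2>1$, assumed even for the Symmetric Block model. The two rate functions are explicit, and they no longer coincide. The entropy of the Symmetric Block model is not additive under Boolean independence, while that of the Conditioned GUE model is additive for every tuple. We then identify a Boolean mutual information, which governs the large deviations of the Vortex model of C\'ebron and Gilliers when the spectra collapse to zero. A high-temperature version of the Conditioned GUE model combines it with Pan's entropy. For bounded tuples, the resulting multivariate entropy is subadditive, and when finite it is additive exactly under Boolean independence.
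\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Background}
\noindent\textbf{Entropy and independence.}
The entropy of a random vector detects the independence of its coordinates. When it is finite, it equals the sum of the entropies of the coordinates exactly when they are independent. Voiculescu's microstates free entropy has the same property with respect to freeness \cite{Voi94,Voi97}. For one variable, free entropy appears in the large deviation principle (LDP) of Ben Arous and Guionnet for the spectrum of a GUE matrix \cite{BG}. The corresponding problem for several matrices is much harder. Biane, Capitaine and Guionnet \cite{BCG} proved upper and lower bounds without showing that they match; see \cite{Jekel} for a recent discussion.

Let $(\mathcal A,\varphi)$ be a $C^*$-probability space. Subalgebras $\mathcal A_k$, not required to be unital, are \emph{Boolean independent} \cite{SW} if $\varphi(c_1\cdots c_m)=\varphi(c_1)\cdots\varphi(c_m)$ whenever $c_j\in\mathcal A_{k_j}$ and $k_j\ne k_{j+1}$ for all $j$. Variables, or tuples of variables, are Boolean independent if the non-unital algebras that they generate are. By a \emph{bounded tuple} we mean a tuple of self-adjoint elements of such a space.

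\medskip
\noindent\textbf{Boolean entropy.}
Pan \cite{Pan25} studied two ensembles whose independent copies are asymptotically Boolean independent. One is the Symmetric Block model of Lenczewski \cite{Len}. The other is the Conditioned GUE model, a case of the Vortex model of C\'ebron and Gilliers \cite{CG}. Theorems 1.2 and 1.3 of \cite{Pan25} are LDPs for the spectral measure of \emph{one} matrix from each ensemble. Both rate functions contain the functional
\begin{equation}\label{eq:Gamma1}
\Gamma(a)=\int\log|x|\,d\mu(x),\qquad \mu \text{ the distribution of } a,
\end{equation}
which Pan proposed as the Boolean entropy and proved to be monotone along the Boolean central limit theorem. C\'ebron and Pan \cite{CP} then developed the associated Fisher information and functional inequalities. Pan \cite{Pan26} proved further entropy power inequalities and the convergence of $\Gamma$ in the central limit theorem.

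These results concern the entropy of a single variable. Additivity under Boolean independence is singled out in \cite[Section 1.3]{Pan25} as the main property still needed to justify \eqref{eq:Gamma1}, and general potentials for the Symmetric Block model are left open there as well. In this article we extend both LDPs to several matrices and to general potentials, and we settle the additivity question for each model.

\medskip
\noindent\textbf{Determinants as rate functions.}
Logarithms of Gram determinants are known to govern the large deviations of finitely many random orthonormal vectors; see Gamboa and Rouault \cite{GR}. They also enter the work of Guionnet, Husson and Reker \cite{GHR} on extreme eigenvalues. The result closest to our Theorem \ref{thm:vortex} is due to Austin \cite[Theorem B]{Austin}. It is an LDP at speed $N$ for the joint law of independent Haar unitaries with respect to fixed vectors, with a rate function built from log-determinants. That setting is asymptotically free. Ours has prescribed spectra and rotations that fix the vector, and it leads to a different functional. The idea of measuring dependence by rotating matrices with given spectra comes from the orbital free entropy of Hiai, Miyamoto and Ueda \cite{HMU}. A microstates free entropy for rectangular matrices was introduced by Benaych-Georges \cite{Ben}.

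\subsection{Models}
\noindent\textbf{Joint laws.}
Fix $d\ge1$. To obtain a multivariate version of the weak topology we use moments of a bounded function of the variables, in the spirit of \cite{BCG}. Let $\theta(x)=x/\sqrt{1+x^2}$, a homeomorphism from $\Rb=[-\infty,\infty]$ onto $[-1,1]$. Let $\cS_d$ be the set of linear functionals on noncommutative polynomials in $d$ variables of the form
\begin{equation}\label{eq:GNS}
\omega(P)=\langle\xi,P(x_1,\dots,x_d)\xi\rangle ,
\end{equation}
where the $x_i$ are self-adjoint contractions on a Hilbert space $\cH$ and $\xi$ is a cyclic unit vector for them. Inner products are linear in the second argument. The data $(\cH,\xi,x_1,\dots,x_d)$ are determined by $\omega$ up to unitary equivalence. With the topology of pointwise convergence, $\cS_d$ is compact and metrizable, since it is the state space of the unital full free product of $d$ copies of $C[-1,1]$.

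The \emph{law} $\omega_a\in\cS_d$ of a bounded tuple $a=(a_1,\dots,a_d)$ is $P\mapsto\varphi(P(\theta(a_1),\dots,\theta(a_d)))$. The $i$-th \emph{marginal} $\mu_i\in\cM(\Rb)$ of $\omega$ is the image under $\theta^{-1}$ of the spectral measure of $x_i$ at $\xi$. Here $\cM$ denotes probability measures with the weak topology. Marginals depend continuously on $\omega$, and $\cS_1=\cM(\Rb)$.

Throughout, the potential $V:\R\to\R$ is continuous and satisfies
\begin{equation}\label{eq:V}
\liminf_{|x|\to\infty}\frac{V(x)}{\log x^2}>1 .
\end{equation}
We put $g(x)=V(x)-\log x^2$, with $g(0)=g(\pm\infty)=+\infty$, and
\[
c_V=\min g,\qquad I_V(\mu)=\int g\,d\mu-c_V .
\]

\medskip
\noindent\textbf{Symmetric Block model.}
Let $n=p+q$. Write $\Tr_p$ for the trace of the upper left $p\times p$ corner of a matrix, and $\tr_p=p^{-1}\Tr_p$. For even $V$, consider independent matrices
\[
T_i=\begin{pmatrix}0&G_i\\ G_i^*&0\end{pmatrix},\qquad G_i\in M_{p\times q}(\CC),\quad 1\le i\le d,
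\]
where $G_i$ has Lebesgue density proportional to $\exp(-n\Tr_pV(T_i))$. Let $\omega_n^{T}\in\cS_d$ be the law of $(T_1,\dots,T_d)$ with respect to the state $\tr_p$. The ensemble of \cite{Pan25} is the case $V(x)=x^2$.

\medskip
\noindent\textbf{Vortex model.}
Let $A_N(1),\dots,A_N(d)$ be Hermitian $N\times N$ matrices and let $v_N\in\CC^N$ be a unit vector. Let $U_1,\dots,U_d$ be independent and Haar distributed on the group of unitaries that fix $v_N$. We denote by $\omega_N\in\cS_d$ the law of the matrices
\[
X_i=U_iA_N(i)U_i^*,\qquad 1\le i\le d,
\]
with respect to the state $\langle v_N,\cdot\,v_N\rangle$.

\medskip
\noindent\textbf{Conditioned model.}
Let $M\le N$ and $\tau>0$. In the Vortex model take $v_N=M^{-1/2}(e_1+\dots+e_M)$. Let the $A_N(i)$ be independent copies of $\diag(\lambda_1,\dots,\lambda_M,0,\dots,0)$, independent of the $U_i$, where $\lambda\in\R^M$ has density proportional to
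\begin{equation}\label{eq:cond}
\Bigl(\prod_{j=1}^M\lambda_j^{2(N-M)}e^{-NV(\lambda_j)}\prod_{j<k}(\lambda_j-\lambda_k)^2\Bigr)^{\tau}.
\end{equation}
We denote the resulting law by $\omega_N^{\tau}$. Its marginals are independent copies of $L_M=M^{-1}\sum_j\delta_{\lambda_j}$. The Conditioned GUE model of \cite{Pan25} is the case $\tau=1$, $V(x)=x^2/2$. The inverse temperature $\tau$ affects only the eigenvalues. For $\tau=1/M$ the confining factor equals $\exp(-N\langle v_N,V(X_i)v_N\rangle)$, so that the energy is measured in the state itself.

\subsection{Main results}
Let $\cB_d$ be the set of $\omega\in\cS_d$ with the following three properties.
\begin{enumerate}[leftmargin=22pt,label=(\roman*)]
\item $\omega$ vanishes on monomials of odd degree.
\item $\omega$ is a trace on the algebra of even polynomials.
\item The von Neumann algebra generated in the GNS representation of this trace is Connes embeddable, that is, it has a trace-preserving embedding into a tracial ultraproduct of matrix algebras.
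\end{enumerate}
For $\omega\in\cS_d$, the operator matrix $[x_ix_j]_{i,j\le d}$ is positive. Set
\[
\Lambda_\delta(\omega)=(\Tr_d\otimes\omega)\log([x_ix_j]+\delta),\qquad
\Lambda(\omega)=\inf_{\delta>0}\Lambda_\delta(\omega),
\]
where $(\Tr_d\otimes\omega)(Y)=\sum_i\langle\xi,Y_{ii}\xi\rangle$. On $\cB_d$, the number $\Lambda(\omega)$ is the logarithm of a Fuglede--Kadison determinant \cite{FK}. For a bounded tuple, $(\Tr_d\otimes\varphi)\log[a_ia_j]$ is defined by the same infimum.

\begin{theorem}\label{thm:block}
Let $V$ be even and satisfy \eqref{eq:V}, and let $p=p_n\to\infty$ with $p/n\to0$. Then $\omega_n^T$ satisfies an LDP on $\cS_d$ with speed $pn$ and good rate function
\[
I^{\rm sym}(\omega)=\sum_{i=1}^d\int\bigl(V(x)-\log(1+x^2)\bigr)\,d\mu_i(x)-\Lambda(\omega)-d\,c_V\qquad(\omega\in\cB_d),
\]
and $I^{\rm sym}=+\infty$ outside $\cB_d$. The integrand is taken to be $+\infty$ at $\pm\infty$. For a bounded tuple with $\omega_a\in\cB_d$,
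\begin{equation}\label{eq:bounded}
I^{\rm sym}(\omega_a)=\sum_{i=1}^d\varphi(V(a_i))-(\Tr_d\otimes\varphi)\log[a_ia_j]-d\,c_V .
\end{equation}
For $V(x)=x^2$, the only minimizer is the law of $d$ Boolean independent Rademacher variables.
\end{theorem}

The other two models involve a different determinant. For closed subspaces $E_1,\dots,E_d$ of a separable Hilbert space, let
\[
\cJ(E_1,\dots,E_d)=\sup\bigl\{-\log\det\Gram(\mathbf e_1,\dots,\mathbf e_d)\bigr\}\in[0,\infty].
\]
Here $\mathbf e_i$ runs over the finite, possibly empty, orthonormal families in $E_i$, and the Gram matrix is that of the concatenated family. This is the classical expression for the mutual information of complex Gaussian processes indexed by the $E_i$, which goes back to Gelfand and Yaglom \cite{GY}.

\begin{definition}\label{def:I}
Let $\omega\in\cS_d$ be represented as in \eqref{eq:GNS}, and let $Q$ be the projection onto $\xi^\perp$. The \emph{Boolean mutual information} of $\omega$ is
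\[
\cI(\omega)=\cJ(E_1,\dots,E_d),\qquad E_i=\overline{Qx_i\cH}.
\]
For a bounded tuple we write $\cI(a)=\cI(\omega_a)$.
\end{definition}

We shall see that $\cI(a)=0$ if and only if $a_1,\dots,a_d$ are Boolean independent.

For the Vortex model, let $n_{N,i}(J)$ be the number of eigenvalues of $\theta(A_N(i))$ in a set $J\subset[-1,1]$, counted with multiplicity. Open sets are understood relative to $[-1,1]$. We assume the following for each $i$.
\begin{enumerate}[leftmargin=28pt,label=(H\arabic*)]
\item The empirical eigenvalue distribution of $A_N(i)$ converges to $\delta_0$.
\item The spectral measure of $A_N(i)$ at $v_N$ converges to some $\nu_i\in\cM(\Rb)$.
\item There is a function $m_i:[-1,1]\to\{0,1,\dots,\infty\}$ such that, with $m_i(J)=\sum_{y\in J}m_i(y)$, one has $\liminf_N n_{N,i}(J)\ge m_i(J)$ for open $J$ and $\limsup_N n_{N,i}(J)\le m_i(J)$ for closed $J$.
\end{enumerate}
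Condition (H1) describes the Boolean regime of \cite{CG}. Conditions (H2) and (H3) always hold along a subsequence (Remark \ref{rem:subseq}).

\begin{theorem}\label{thm:vortex}
For deterministic matrices satisfying \textup{(H1)--(H3)}, the law $\omega_N$ satisfies an LDP on $\cS_d$ with speed $N$ and a good rate function. The rate function equals $\cI(\omega)$ if
\begin{equation}\label{eq:constraint}
\mu_i=\nu_i\quad\text{and}\quad\rank\one_J(x_i)\le m_i(J)\qquad\text{for all $i$ and all open }J\subset[-1,1],
\end{equation}
and $+\infty$ otherwise.
\end{theorem}

\begin{theorem}\label{thm:cond}
Let $V$ satisfy \eqref{eq:V}. Let $M=M_N$ and $\tau=\tau_N$ satisfy $M\to\infty$, $M/N\to0$ and $\tau M\to t\in(0,\infty]$. Then $\omega_N^\tau$ satisfies an LDP on $\cS_d$ with speed $\tau NM$ and good rate function
\[
I^{t}(\omega)=\sum_{i=1}^dI_V(\mu_i)+\frac1t\,\cI(\omega)\quad\text{if }t<\infty,\qquad\quad
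I^{\infty}(\omega)=\sum_{i=1}^dI_V(\mu_i).
\]
In particular, $d$ independent Conditioned GUE matrices have speed $NM$ and rate function $I^\infty$.
\end{theorem}

For $d=1$, the set $\cB_1$ consists of the symmetric measures, $I^{\rm sym}=I_V$ on $\cB_1$, and $\cI=0$. Since $I_V$ is infinite outside $\cM(\R)$, Theorems \ref{thm:block} and \ref{thm:cond} restrict to LDPs for measures on $\R$ \cite[Lemma 4.1.5]{DZ}. They therefore contain \cite[Theorems 1.2 and 1.3]{Pan25}. In the second of these, the normalizing constant should read $c_V=1-\log2$.

On bounded tuples, each rate function in Theorems \ref{thm:block} and \ref{thm:cond} has the form
\[
\sum_i\varphi(V(a_i))-2\cdot(\text{entropy})-d\,c_V,
\]
with an entropy that does not depend on $V$. The Symmetric Block model gives
\[
\Gamma^{\rm sym}(a)=\tfrac12(\Tr_d\otimes\varphi)\log[a_ia_j]\quad\text{if }\omega_a\in\cB_d,\qquad\Gamma^{\rm sym}(a)=-\infty\quad\text{otherwise}.
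\]
This entropy is not additive under Boolean independence (Corollary \ref{cor:fail}). The Conditioned GUE model gives $\sum_i\Gamma(a_i)$, which is additive whether or not the variables are independent. Thus neither of the two original models yields an entropy that characterizes Boolean independence. Such an entropy does arise at high temperature. The case $t=1$ of Theorem \ref{thm:cond} gives
\begin{equation}\label{eq:Gamma}
\Gamma(a_1,\dots,a_d):=\sum_{i=1}^d\Gamma(a_i)-\frac12\,\cI(a)\in[-\infty,\infty).
\end{equation}

To explain the choice $t=1$, consider a \emph{Bernoulli family}, that is, a tuple $a_i=\xi h_i^*+h_i\xi^*$ with $h_i\perp\xi$, in the vector state of $\xi$. These are the limits in the multivariate Boolean central limit theorem. The covariance is $C=[\varphi(a_ia_j)]=[\langle h_i,h_j\rangle]$, which we take invertible. The tuple is a block tuple with $p=1$, so $\Gamma^{\rm sym}(a)=\frac12\log\det C$. Also $\Gamma(a_i)=\frac12\log C_{ii}$ and $E_i=\CC h_i$, so
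\begin{equation}\label{eq:bern}
\cI(a)=\sum_i\log C_{ii}-\log\det C,\qquad\Gamma(a)=\tfrac12\log\det C .
\end{equation}
For $d\ge2$, the value $t=1$ is therefore the only one for which the two models agree on all Bernoulli families.

\begin{theorem}\label{thm:entropy}
Let $a$ and $b$ be bounded tuples in the same $C^*$-probability space.
\begin{enumerate}[leftmargin=20pt,label=(\alph*)]
\item We have $\Gamma(a,b)\le\Gamma(a)+\Gamma(b)$, with equality if $a$ and $b$ are Boolean independent. Conversely, equality with finite values implies that they are Boolean independent. If all $\Gamma(a_i)$ are finite, then $\Gamma(a)=\sum_i\Gamma(a_i)$ if and only if $a_1,\dots,a_d$ are Boolean independent.
\item If $a$ is centered with invertible covariance $C$, then $\Gamma(a)\le\frac12\log\det C$. Equality holds if and only if $a$ has the law of the Bernoulli family with covariance $C$.
\item Let $a$ be centered with $\Gamma(a)>-\infty$. Let $s^{(n)}=n^{-1/2}(a^{(1)}+\dots+a^{(n)})$, where the tuples $a^{(k)}$ are Boolean independent copies of $a$. Then $\cI(s^{(n)})=\cI(a)$ for all $n$. The sequence $\Gamma(s^{(n)})$ is non-decreasing, with limit $\frac12\sum_i\log\varphi(a_i^2)-\frac12\cI(a)$.
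\end{enumerate}
\end{theorem}

\begin{remark}
The last sentence of (c) relies on the one-variable results of \cite{Pan25,Pan26}. For $d\ge2$ the limit in (c) can be strictly smaller than the maximum in (b); see Example \ref{ex:barron}. So the entropic central limit theorem of \cite{Pan26} does not extend to \eqref{eq:Gamma}.
\end{remark}

\noindent\textbf{Organization of the paper.}
Section \ref{sec:block} proves Theorem \ref{thm:block}. A change of variables turns the model into a measure on a convex body of dimension $O(p^2)$, where one matrix approximation already yields enough volume at speed $pn$. Section \ref{sec:vortex} proves Theorem \ref{thm:vortex} through two local estimates that are uniform in the spectra. Section \ref{sec:cond} combines them with the eigenvalue density to prove Theorem \ref{thm:cond}. Theorem \ref{thm:entropy} is proved in Section \ref{sec:entropy}. The appendix records the local criterion by which each LDP is verified.

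\section{LDP for several Symmetric Block matrices}\label{sec:block}

\subsection{Block laws}
Consider the compact convex set
\[
\cW_p=\{w=[w_{ij}]\in M_d(M_p(\CC)):\ w\ge0,\ w_{ii}\le1\text{ for all }i\}.
\]
It has nonempty interior in the space of Hermitian matrices, whose real dimension is $d^2p^2$. Every $w\in\cW_p$ can be written $w_{ij}=B_iB_j^*$ with contractions $B_i$, for example the block rows of $w^{1/2}$. In particular $\|w_{ij}\|\le1$. The contractions $\bigl(\begin{smallmatrix}0&B_i\\B_i^*&0\end{smallmatrix}\bigr)$ and the state $\tr_p$ define an element $\omega_w\in\cS_d$. It vanishes on odd monomials and satisfies
\[
\omega_w(x_{i_1}\cdots x_{i_{2k}})=\tr_p(w_{i_1i_2}w_{i_3i_4}\cdots w_{i_{2k-1}i_{2k}}).
\]
Expanding powers shows that $(\Tr_d\otimes\omega_w)f([x_ix_j])=p^{-1}\Tr f(w)$ for polynomials $f$, and hence for continuous $f$. Therefore
\begin{equation}\label{eq:Lw}
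\Lambda_\delta(\omega_w)=\frac1p\log\det(w+\delta),\qquad\Lambda(\omega_w)=\frac1p\log\det w .
\end{equation}
For any $\omega\in\cS_d$ we have $0\le[x_ix_j]\le d$. So $\Lambda_\delta$ is continuous on $\cS_d$, and $\Lambda$ is upper semicontinuous. Since $\omega(x_i^2)\le1$, Jensen's inequality gives $\Lambda\le0$.

We will use a truncation. For $0<r\le1$ let $h_r(y)=\min(1,r/\sqrt y)$, with $h_r(0)=1$. For a positive block matrix $w$, put
\begin{equation}\label{eq:clip}
\kappa_r(w)=DwD,\qquad D=\diag(h_r(w_{11}),\dots,h_r(w_{dd})).
\end{equation}
The diagonal blocks of $\kappa_r(w)$ are $\min(w_{ii},r^2)$, so $\kappa_r(w)\in\cW_p$. If $w\in\cW_p$, then $r\le D\le1$ and $\|\kappa_r(w)_{ij}-w_{ij}\|\le2(1-r)$.

\begin{lemma}\label{lem:closure}
The set $\cB_d$ is the closure of $\{\omega_w:w\in\cW_p,\ p\ge1\}$. For each $\omega\in\cB_d$ there are $w^{(p)}\in\cW_p$, defined for all $p\ge1$, with $\omega_{w^{(p)}}\to\omega$.
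\end{lemma}

\begin{proof}
Suppose that $\omega$ is the limit of a sequence $\omega_{w(k)}$. The even polynomials form the free algebra on the products $x_ix_j$. Sending $x_ix_j$ to the sequence $(w(k)_{ij})_k$ defines a $*$-homomorphism into a matrix ultraproduct, and the trace pulls back to $\omega$. This gives (ii) and (iii), and (i) is clear.

Conversely, let $\omega\in\cB_d$. The GNS space of the even polynomials is a subspace of $\cH$ invariant under the $x_ix_j$. Hence the embedding in (iii) sends $[x_ix_j]$ to a positive matrix over the ultraproduct whose diagonal entries are at most $1$. Lift it to a bounded sequence of positive matrices $w(k)$. The quotient map commutes with continuous functional calculus, and $h_1=1$ on $[0,1]$. So $(\kappa_1(w(k)))_k$ is also a lift, and $\omega_{\kappa_1(w(k))}\to\omega$ along the ultrafilter.

Finally, fix $w\in\cW_m$. Replace each block $w_{ij}$ by the direct sum of $\lfloor p/m\rfloor$ copies of itself and a zero matrix. This gives elements of $\cW_p$ whose laws tend to $\omega_w$ as $p\to\infty$. Thus the distance from any $\omega\in\cB_d$ to $\{\omega_w:w\in\cW_p\}$ tends to $0$.
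\end{proof}

\subsection{Proving Theorem \ref{thm:block}}
Define $u:[0,1]\to(-\infty,\infty]$ by
\[
u(\theta(x)^2)=V(x)-\log(1+x^2),\qquad u(1)=+\infty .
\]
By \eqref{eq:V}, it is continuous and bounded below. So $\cU(\omega)=\sum_i\int u(\theta^2)\,d\mu_i$ is lower semicontinuous and bounded below on $\cS_d$. Let $H=\cU-\Lambda$ on $\cB_d$ and $H=+\infty$ elsewhere. We will apply Lemma \ref{lem:local} to $H$.

\medskip
\noindent\textbf{Step 1: Change of variables.}
For large $n$ we have $q\ge dp$. By the complex Wishart formula \cite{Goodman}, the image of Lebesgue measure under $(G_i)\mapsto W=[G_iG_j^*]$ is a constant multiple of $(\det W)^{q-dp}\,dW$ on the positive definite matrices. Put $D_i=(1+W_{ii})^{-1/2}$. The upper right block of $\theta(T_i)$ is $D_iG_i$, so
\[
\omega_n^T=\omega_w,\qquad w_{ij}=D_iW_{ij}D_j,\qquad w_{ii}=1-(1+W_{ii})^{-1}.
\]
The map $W\mapsto w$ is a diffeomorphism from the positive definite matrices onto the interior of $\cW_p$, and its differential is block triangular. The $i$-th diagonal block contributes $\det(1+W_{ii})^{-2p}$ to the Jacobian. The block $(i,j)$ with $i<j$ contributes $\det(1+W_{ii})^{-p}\det(1+W_{jj})^{-p}$. Hence
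\[
dw=\prod_i\det(1+W_{ii})^{-(d+1)p}\,dW .
\]
Since $\det W=\det w\prod_i\det(1+W_{ii})$ and $q-dp+(d+1)p=n$, we obtain
\[
(\det W)^{q-dp}\,dW=(\det w)^{n-(d+1)p}\prod_i\det(1+W_{ii})^{n}\,dw .
\]
Also $\Tr_pV(T_i)=\Tr V(W_{ii}^{1/2})$, because $V$ is even. By \eqref{eq:Lw}, the distribution of $w$ is therefore proportional to
\begin{equation}\label{eq:wdensity}
\exp\bigl(-pn\,[\,\cU(\omega_w)-(1-\varepsilon_n)\Lambda(\omega_w)]\bigr)\,d\ell_p(w),\qquad\varepsilon_n=\frac{(d+1)p}{n}\to0,
\end{equation}
where $\ell_p$ is the uniform probability measure on $\cW_p$. This measure is finite. Let $\rho_n$ be its image under $w\mapsto\omega_w$.

\medskip
\noindent\textbf{Step 2: Upper bound.}
The measure $\rho_n$ is carried by the closed set $\cB_d$, so we only need to consider $\omega\in\cB_d$. Let $\gamma<H(\omega)$. Choose $\varepsilon\in(0,1)$ with $\cU(\omega)-(1-\varepsilon)\Lambda(\omega)>\gamma$. By lower semicontinuity, this inequality persists on a neighbourhood $O$ of $\omega$. As $\Lambda\le0$, formula \eqref{eq:wdensity} gives $\rho_n(O)\le e^{-pn\gamma}$ once $\varepsilon_n\le\varepsilon$.

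\medskip
\noindent\textbf{Step 3: Lower bound.}
Let $H(\omega)<\infty$, let $O$ be a neighbourhood of $\omega$, and take $w^{(p)}$ from Lemma \ref{lem:closure}. Since $u(1)=+\infty$, there are numbers $r<1$ arbitrarily close to $1$ such that $u(r^2)=\min_{[r^2,1]}u$. For such $r$,
\begin{equation}\label{eq:ur}
u(\min(y,r^2))\le u(y),\qquad0\le y\le1 .
\end{equation}
For $0<4\delta<1-r^2$, put $w'=\kappa_r(w^{(p)})$ and
\[
\mathcal E_p=(1-2\delta)w'+\delta I+\delta\,\cW_p .
\]
By convexity $\mathcal E_p\subset\cW_p$, and
\begin{equation}\label{eq:volume}
\ell_p(\mathcal E_p)=\delta^{d^2p^2}=e^{-o(pn)} .
\end{equation}
Every $w\in\mathcal E_p$ satisfies $\|w_{ij}-w'_{ij}\|\le4\delta$, and so $\|w_{ij}-w^{(p)}_{ij}\|\le4\delta+2(1-r)$. Thus, if $r$ is close to $1$ and $\delta$ is small, then $\omega_w\in O$ for all $w\in\mathcal E_p$ and all large $p$.

We now bound the two terms of the exponent on $\mathcal E_p$. By Weyl's inequality, the ordered eigenvalues of $w_{ii}$ and $w'_{ii}$ differ by at most $4\delta$. As $u$ is uniformly continuous on compact subsets of $[0,1)$,
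\[
\cU(\omega_w)\le\sum_i\tr_p u\bigl(\min(w^{(p)}_{ii},r^2)\bigr)+\eta_r(\delta),
\]
where $\eta_r(\delta)$ does not depend on $p$ and tends to $0$ with $\delta$. The function $u(\min(\cdot,r^2))$ is bounded and continuous. So the sum converges as $p\to\infty$, and its limit is at most $\cU(\omega)$ by \eqref{eq:ur}.

Let $D$ be the matrix \eqref{eq:clip} for $w^{(p)}$. Since $r\le D\le1$, we have $w\ge(1-2\delta)D(w^{(p)}+\delta)D$, and therefore
\[
(1-\varepsilon_n)\Lambda(\omega_w)\ge\Lambda(\omega_w)\ge d\log(1-2\delta)+2d\log r+\Lambda_\delta(\omega_{w^{(p)}}).
\]
The last term converges to $\Lambda_\delta(\omega)\ge\Lambda(\omega)$. Together with \eqref{eq:volume}, these bounds give
\[
\liminf_{n\to\infty}\frac1{pn}\log\rho_n(O)\ge-H(\omega)-\eta_r(\delta)+d\log(1-2\delta)+2d\log r .
\]
Let $\delta\to0$ and then $r\to1$. By Lemma \ref{lem:local}, the LDP holds with rate function $H-\min H$.

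\medskip
\noindent\textbf{Step 4: Identification of the rate function.}
Fischer's inequality gives $\det(w+\delta)\le\prod_i\det(w_{ii}+\delta)$. We pass to the closure by Lemma \ref{lem:closure} and let $\delta\to0$. This yields
\begin{equation}\label{eq:fischer}
\Lambda(\omega)\le\sum_i\int\log\theta^2\,d\mu_i,\qquad\omega\in\cB_d .
\end{equation}
Since $u(\theta^2)-\log\theta^2=g$, we get $H(\omega)\ge\sum_i\int g\,d\mu_i\ge d\,c_V$. Equality holds at $\omega_w$ for $w=\theta(x_*)^2I$, where $x_*$ minimizes $g$. Thus $H-\min H=I^{\rm sym}$.

Let $V(x)=x^2$ and $I^{\rm sym}(\omega)=0$. Then each $\mu_i$ is carried by $\{\pm1\}$, and equality holds in \eqref{eq:fischer}. The distribution of $[x_ix_j]$ in the state $d^{-1}\Tr_d\otimes\omega$ thus has mean $\frac12$, and the mean of its logarithm is $\log\frac12$. By strict concavity this distribution is $\delta_{1/2}$. Hence $p^{-1}\Tr\bigl[(w^{(p)}-\frac12)^2\bigr]\to0$, and $\omega=\omega_{I/2}$. This is the law of the Bernoulli family with covariance $I$, which consists of Boolean independent Rademacher variables.

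It remains to prove \eqref{eq:bounded}. Let $x_i=\theta(a_i)$. The state $\varphi$ is tracial on the unital $C^*$-algebra generated by the $x_ix_j$, and this algebra contains $1+a_i^2=(1-x_i^2)^{-1}$. Put $S=\diag((1+a_i^2)^{1/2})$ and $Y=[x_ix_j]+\delta$. The multiplicativity of the Fuglede--Kadison determinant \cite{FK} gives
\[
(\Tr_d\otimes\varphi)\log(SYS)=\Lambda_\delta(\omega_a)+\sum_i\varphi(\log(1+a_i^2)).
\]
Indeed, by traciality the derivative of $s\mapsto(\Tr_d\otimes\varphi)\log(S^sYS^s)$ is $2(\Tr_d\otimes\varphi)\log S$. Moreover $[a_ia_j]+\delta\le SYS\le[a_ia_j]+\delta\|S\|^2$. Since $\log$ is operator monotone, letting $\delta\to0$ proves \eqref{eq:bounded}. \qed

\subsection{Failure of additivity}

\begin{corollary}\label{cor:fail}
Let $d\ge2$, and let $a_1,\dots,a_d$ be bounded and Boolean independent, with symmetric distributions and finite entropies. If each $a_i$ is distributed as a multiple of a Rademacher variable, then $\Gamma^{\rm sym}(a)=\sum_i\Gamma(a_i)$. Otherwise $\Gamma^{\rm sym}(a)=-\infty$.
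\end{corollary}

\begin{proof}
In the first case $a$ has the law of a Bernoulli family with diagonal covariance $C$, and both sides equal $\frac12\log\det C$. Now suppose that $\omega=\omega_a\in\cB_d$, and let $i\ne j$. The $x_i=\theta(a_i)$ are Boolean independent, since $\theta(0)=0$. By property (ii),
\[
\omega(x_i^2)^2\,\omega(x_j^2)=\omega(x_i^2x_j^2x_i^2)=\omega(x_i^4x_j^2)=\omega(x_i^4)\,\omega(x_j^2).
\]
As $\omega(x_j^2)>0$, the variance of $x_i^2$ is zero for every $i$. By symmetry we are in the first case.
\end{proof}

\begin{remark}
Condition (iii) cannot be omitted when $d$ is large. By \cite{JNVWY} there is a non-embeddable tracial von Neumann algebra generated by finitely many self-adjoint contractions $z_1=1,z_2,\dots,z_d$. The operators $x_i=\bigl(\begin{smallmatrix}0&z_i\\z_i&0\end{smallmatrix}\bigr)$, with the trace of the upper left entry as state, satisfy (i) and (ii) but not (iii).
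\end{remark}

\section{LDP for the Vortex model}\label{sec:vortex}

\subsection{Gram determinants}
Adding a unit vector to a finite family multiplies its Gram determinant by the squared distance from that vector to the span of the family. This factor is at most $1$. So for finite-dimensional spaces the supremum defining $\cJ$ is attained at orthonormal bases. By a change of basis, for arbitrary bases $\mathbf f_i$ of the $E_i$,
\begin{equation}\label{eq:ratio}
e^{-\cJ(E_1,\dots,E_d)}=\frac{\det\Gram(\mathbf f_1,\dots,\mathbf f_d)}{\prod_i\det\Gram(\mathbf f_i)} .
\end{equation}

\begin{lemma}\label{lem:J}
The functional $\cJ$ has the following properties.
\begin{enumerate}[leftmargin=20pt,label=(\alph*)]
\item It is non-decreasing in each argument, and it vanishes if and only if the $E_i$ are pairwise orthogonal.
\item If $E_i^{(n)}$ is an increasing sequence of closed subspaces with dense union in $E_i$, for each $i$, then $\cJ(E_1^{(n)},\dots,E_d^{(n)})\to\cJ(E_1,\dots,E_d)$.
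\item Let $E'=\overline{E_1+\dots+E_k}$ and $E''=\overline{E_{k+1}+\dots+E_d}$. Then
\[
\cJ(E_1,\dots,E_d)=\cJ(E_1,\dots,E_k)+\cJ(E_{k+1},\dots,E_d)+\cJ(E',E'').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity is clear, and so is the vanishing for orthogonal spaces. If $e\in E_i$ and $f\in E_j$ are unit vectors with $i\ne j$, then $\cJ\ge-\log(1-|\langle e,f\rangle|^2)$. This proves (a). For (b), project a finite orthonormal family of $E_i$ onto $E_i^{(n)}$ and apply the Gram--Schmidt procedure. The resulting families converge to the original one.

By (b), it suffices to prove (c) in finite dimension. If one of the first two terms on the right is infinite, so is the left side. Otherwise the concatenated bases of $E_1,\dots,E_k$ form a basis of $E'$, and similarly for $E''$. The identity then follows from \eqref{eq:ratio}.
\end{proof}

The next lemma is a standard consequence of the Wishart formula; compare \cite{GR} and \cite[Chapter 5]{Austin}. Fix integers $k_1,\dots,k_d\ge0$ with sum $k$. Let $\mathcal K$ be the set of positive semidefinite $k\times k$ matrices whose diagonal blocks, of sizes $k_i$, are identity matrices.

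\begin{lemma}\label{lem:frames}
Let $C_n\in\mathcal K$ be the Gram matrix of $d$ independent, uniformly distributed orthonormal families in $\CC^n$ of sizes $k_1,\dots,k_d$. Then for every $c>0$,
\[
\limsup_{n\to\infty}\frac1n\log\PP(\det C_n\le c)\le\log c .
\]
For every relatively open $\mathcal N\subset\mathcal K$ and every $C\in\mathcal N$,
\[
\liminf_{n\to\infty}\frac1n\log\PP(C_n\in\mathcal N)\ge\log\det C .
\]
\end{lemma}

\begin{proof}
We may assume that $\mathcal K$ is not a single point and that $n\ge k$. Let $G_i$ be independent standard complex Gaussian $n\times k_i$ matrices. The matrix $W=[G_i^*G_j]$ has density proportional to $(\det W)^{n-k}e^{-\Tr W}$. The columns of $G_iW_{ii}^{-1/2}$ are uniform orthonormal families, so we may take $(C_n)_{ij}=W_{ii}^{-1/2}W_{ij}W_{jj}^{-1/2}$. For fixed diagonal blocks this change of variables is linear, and $\det W=\det C_n\prod_i\det W_{ii}$. Hence $C_n$ has density $Z_n^{-1}(\det C)^{n-k}$ on $\mathcal K$, with respect to Lebesgue measure on the blocks above the diagonal.

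The set $\mathcal K$ is a convex body, so its nonempty relatively open subsets have positive measure. The function $\det$ is continuous on $\mathcal K$ with maximum $1$. Thus $Z_n=e^{o(n)}$, and both bounds follow.
\end{proof}

\subsection{Upper bound}
In this subsection and the next, the matrices $A_N(i)$ are deterministic, and we write $v=v_N$.

\begin{proposition}\label{prop:upper}
Let $\omega\in\cS_d$ and $\gamma<\cI(\omega)$. There is a neighbourhood $O$ of $\omega$ such that, for every sequence of data satisfying \textup{(H1)},
\[
\limsup_{N\to\infty}\frac1N\log\PP(\omega_N\in O)\le-\gamma .
\]
\end{proposition}

\begin{proof}
We may assume $\gamma\ge0$. The vectors $Qx_iP(x)\xi$, with $P$ a polynomial, are dense in $E_i$. By Lemma \ref{lem:J}(b) we can choose linearly independent families $\mathbf f_i$ of such vectors for which the ratio in \eqref{eq:ratio} is less than $e^{-\gamma}$. Let $k_i$ be their sizes and $k=\sum_ik_i$. The inner products
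\[
\langle Qx_iP(x)\xi,Qx_jP'(x)\xi\rangle=\omega(P^*x_ix_jP')-\omega(P^*x_i)\,\omega(x_jP')
\]
are continuous in $\omega$. So for every law in some open neighbourhood $O'$ of $\omega$, the same polynomials give linearly independent families $\mathbf f_i$ with ratio less than $e^{-\gamma}$.

Suppose first that all $A_N(i)$ have rank at most $M=o(N)$. Let $R_i$ be the projection of $\ran A_N(i)$ onto $v^\perp$. For the law $\omega_N$, the vectors of $\mathbf f_i$ lie in $U_iR_i$. Thus, on the event $\{\omega_N\in O'\}$, there are orthonormal families $\mathbf e_i$ in $R_i$, of sizes $k_i$, with
\begin{equation}\label{eq:smallgram}
\det\Gram(U_1\mathbf e_1,\dots,U_d\mathbf e_d)<e^{-\gamma}.
\end{equation}
Equip $k$-tuples of vectors with the maximum of the Euclidean norms. The possible tuples $(\mathbf e_1,\dots,\mathbf e_d)$ form a subset of the unit ball of a real normed space of dimension at most $2kM$. For $0<\eta<1$, this subset contains a deterministic $\eta$-net with at most $(3/\eta)^{2kM}=e^{o(N)}$ points. The left side of \eqref{eq:smallgram} is Lipschitz on this ball, with a constant $L$ that depends only on $k$. For each point of the net, the $U_i\mathbf e_i$ are independent uniform orthonormal families in $v^\perp\simeq\CC^{N-1}$. A union bound and Lemma \ref{lem:frames} give
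\[
\limsup_{N\to\infty}\frac1N\log\PP(\omega_N\in O')\le\log(e^{-\gamma}+L\eta).
\]
Letting $\eta\to0$ proves the bound for $O'$ in this case.

In general, (H1) provides $\varepsilon_N\to0$ such that $A_N(i)$ has $o(N)$ eigenvalues outside $[-\varepsilon_N,\varepsilon_N]$. Replacing the other eigenvalues by $0$ changes each moment of degree $r$ of $\omega_N$ by at most $r\varepsilon_N$. Hence the bound holds for any neighbourhood $O$ whose closure lies in $O'$.
\end{proof}

\subsection{Lower bound}
The constant $\gamma$ below is finite even when $\cI(\omega)=\infty$. This is needed for the case $t=\infty$ of Theorem \ref{thm:cond}.

\begin{proposition}\label{prop:lower}
Let $\omega\in\cS_d$ and let $O$ be a neighbourhood of $\omega$. There exist a finite $\gamma\in[0,\cI(\omega)]$, open neighbourhoods $O_i$ of the marginals $\mu_i$, finitely many nonempty open intervals $J_l$ of $[-1,1]$, and integers $0\le k_{i,l}\le\rank\one_{J_l}(x_i)$ with the following property. Suppose that \textup{(H1)} holds and that, for all large $N$ and all $i,l$, the spectral measure of $A_N(i)$ at $v_N$ lies in $O_i$ and $n_{N,i}(J_l)\ge k_{i,l}$. Then
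\[
\liminf_{N\to\infty}\frac1N\log\PP(\omega_N\in O)\ge-\gamma .
\]
\end{proposition}

\begin{proof}
Choose an integer $r\ge1$ and $\varepsilon\in(0,1)$ such that $O$ contains every law whose moments of degree at most $r$ are within $10r\varepsilon$ of those of $\omega$. Below, $P$ is any monomial of degree at most $r$.

\medskip
\noindent\textbf{Step 1: Approximation in finite dimension.}
As $\cH$ is separable, the $x_i$ have countably many eigenvalues. Remove from $[-1,1]$ finitely many points that are not among them, so as to leave disjoint open intervals $J_l$ of length at most $\varepsilon$. Pick $c_l\in J_l$, and put $\pi_{i,l}=\one_{J_l}(x_i)$. Then $\sum_l\pi_{i,l}=1$.

The space $\CC\xi\oplus E_i$ contains the range of $x_i$. So it reduces $x_i$, and $x_i$ vanishes on its orthogonal complement. It is the closure of an increasing union of finite-dimensional subspaces $K_i$ that contain $\xi$ and are invariant under all the $\pi_{i,l}$. Let $\Pi_{K_i}$ be the projection onto $K_i$. Along this union, the contractions $x_i\Pi_{K_i}$ converge strongly to $x_i$. The operator
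\[
y_i=\sum_lc_l\,\pi_{i,l}\Pi_{K_i}
\]
is a self-adjoint contraction supported on $K_i$, and $\|y_i-x_i\Pi_{K_i}\|\le\varepsilon$. We can thus fix the $K_i$ so large that
\begin{equation}\label{eq:err1}
|\langle\xi,P(y)\xi\rangle-\omega(P)|\le(r+1)\varepsilon .
\end{equation}
Set $k_{i,l}=\dim\pi_{i,l}K_i$ and
\[
O_i=\Bigl\{\nu\in\cM(\Rb):\ \sum_l\sqrt{\mu_i(\theta^{-1}J_l)\,\nu(\theta^{-1}J_l)}>1-\frac{\varepsilon^2}2\Bigr\}.
\]
This set is open and contains $\mu_i$.

Fix an orthonormal basis $\mathbf e_i$ of $K_i\ominus\CC\xi\subset E_i$. Let $\mathcal K$ be the set in Lemma \ref{lem:frames} for these sizes, and let $C^0=\Gram(\mathbf e_1,\dots,\mathbf e_d)\in\mathcal K$. For $C\in\mathcal K$, regard $\widehat C_{ij}=1\oplus C_{ij}$ as a map from $K_j$ to $K_i$, in the bases $(\xi,\mathbf e_j)$ and $(\xi,\mathbf e_i)$. For $P=x_{i_1}\cdots x_{i_m}$ put
\[
\Phi_P(C)=\langle\xi,\,y_{i_1}\widehat C_{i_1i_2}\,y_{i_2}\cdots\widehat C_{i_{m-1}i_m}\,y_{i_m}\xi\rangle .
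\]
Since $\widehat{C}^0_{ij}$ is the restriction of $\Pi_{K_i}$ to $K_j$, we have $\Phi_P(C^0)=\langle\xi,P(y)\xi\rangle$. Let $\mathcal N$ be an open neighbourhood of $C^0$ in $\mathcal K$ on which
\begin{equation}\label{eq:err2}
|\Phi_P(C)-\langle\xi,P(y)\xi\rangle|\le\varepsilon .
\end{equation}
If $\det C^0>0$, let $\gamma=-\log\det C^0\le\cI(\omega)$. Otherwise $\cI(\omega)=\infty$, and we let $\gamma=-\log\det((1-\delta)C^0+\delta I)$, with $\delta>0$ so small that this matrix lies in $\mathcal N$. All the data in the statement have now been chosen.

\medskip
\noindent\textbf{Step 2: Embedding into the matrices.}
Let $N$ be large and $B_i=\theta(A_N(i))$. Because $n_{N,i}(J_l)\ge k_{i,l}$, there is an isometry $\iota_i':K_i\to\CC^N$ that maps each $\pi_{i,l}K_i$ into the range of $\one_{J_l}(B_i)$. We choose it so that $\pi_{i,l}\xi$ is sent to a positive multiple of $\one_{J_l}(B_i)v$ whenever both vectors are nonzero. Then $\|B_i\iota_i'-\iota_i'y_i\|\le\varepsilon$.

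By the definition of $O_i$, the number $\langle v,\iota_i'\xi\rangle$ is real and exceeds $1-\varepsilon^2/2$. So $\|\iota_i'\xi-v\|\le\varepsilon$, and a rotation in the span of these two vectors, at distance at most $\varepsilon$ from the identity, sends $\iota_i'\xi$ to $v$. Composing with it, we obtain an isometry $\iota_i:K_i\to\CC^N$ with
\[
\iota_i\xi=v,\qquad\|B_i\iota_i-\iota_iy_i\|\le3\varepsilon .
\]
Let $\Pi_i=\iota_i\iota_i^*$ and $B_i'=(1-\Pi_i)B_i(1-\Pi_i)$. The last bound shows that $B_i\Pi_i-\iota_iy_i\iota_i^*$ and $(1-\Pi_i)B_i\Pi_i$ have norm at most $3\varepsilon$. Since $B_i=B_i\Pi_i+\Pi_iB_i(1-\Pi_i)+B_i'$, we get
\[
\|\theta(X_i)-Y_i-Z_i\|\le6\varepsilon,\qquad\text{where }Y_i=U_i\iota_iy_i\iota_i^*U_i^*,\quad Z_i=U_iB_i'U_i^* .
\]
The operators $Y_i$ and $Z_i$ act on orthogonal subspaces, so $Y_i+Z_i$ is a contraction. Therefore
\begin{equation}\label{eq:err3}
|\omega_N(P)-\langle v,P(Y+Z)v\rangle|\le6r\varepsilon .
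\end{equation}

\medskip
\noindent\textbf{Step 3: Aligning the embedded spaces.}
The families $U_i\iota_i\mathbf e_i$ are independent uniform orthonormal families in $v^\perp$. Let $C\in\mathcal K$ be their Gram matrix. Then $(U_i\iota_i)^*U_j\iota_j=\widehat C_{ij}$ and $(U_i\iota_i)^*v=\xi$, so
\begin{equation}\label{eq:exact}
\langle v,P(Y)v\rangle=\Phi_P(C).
\end{equation}
By Lemma \ref{lem:frames}, $\PP(C\in\mathcal N)\ge e^{-N(\gamma+o(1))}$.

\medskip
\noindent\textbf{Step 4: Removing the remainders.}
Let $\mathcal F$ be the $\sigma$-algebra generated by the maps $U_j\iota_j$. Let $S$ be the span of their ranges, and let $\Pi_S$ be the projection onto it. Then $\dim S\le k:=\sum_j\dim K_j$, and both $S$ and $C$ are $\mathcal F$-measurable. Given $\mathcal F$, the restriction of $U_i$ to $(\ran\iota_i)^\perp$ is a uniformly distributed unitary onto $(\ran U_i\iota_i)^\perp$. Hence
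\[
\mathbb E[Z_i^2\mid\mathcal F]=\frac{\Tr (B_i'^{\,2})}{N-\dim K_i}\,U_i(1-\Pi_i)U_i^* ,
\]
and, by (H1),
\[
\mathbb E\bigl[\|Z_i\Pi_S\|^2\bigm|\mathcal F\bigr]\le\mathbb E\bigl[\Tr(\Pi_SZ_i^2\Pi_S)\bigm|\mathcal F\bigr]\le\frac{k\,\Tr (B_i^2)}{N-k}\longrightarrow0 .
\]
By Markov's inequality, for large $N$ the event $\{\max_i\|Z_i\Pi_S\|\le\varepsilon\}$ has conditional probability at least $\frac12$. The space $S$ contains $v$ and is invariant under every $Y_i$. So on this event, induction on the degree gives
\begin{equation}\label{eq:err4}
\|P(Y+Z)v-P(Y)v\|\le r\varepsilon .
\end{equation}
If in addition $C\in\mathcal N$, then \eqref{eq:err1}--\eqref{eq:err4} give $|\omega_N(P)-\omega(P)|\le(8r+2)\varepsilon\le10r\varepsilon$. Thus $\PP(\omega_N\in O)\ge\frac12\PP(C\in\mathcal N)$ for large $N$, and Step 3 finishes the proof.
\end{proof}

\subsection{Proving Theorem \ref{thm:vortex}}
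We check the hypotheses of Lemma \ref{lem:local}. Suppose first that $\omega$ satisfies \eqref{eq:constraint}. The upper bound is Proposition \ref{prop:upper}. The lower bound is Proposition \ref{prop:lower}, which applies by (H2) and because
\[
k_{i,l}\le\rank\one_{J_l}(x_i)\le m_i(J_l)\le\liminf_Nn_{N,i}(J_l).
\]

Suppose next that \eqref{eq:constraint} fails. We find a neighbourhood of $\omega$ that has probability zero for large $N$. If $\mu_i\ne\nu_i$ for some $i$, this follows from (H2), since the marginals of $\omega_N$ are deterministic. Otherwise $\rank\one_J(x_i)>m:=m_i(J)$ for some $i$ and some open $J$, and in particular $m<\infty$. Approximate $\one_J$ from below and use the cyclicity of $\xi$. This gives a continuous $f\ge0$ with compact support in $J$, and polynomials $P_0,\dots,P_m$, such that
\[
\det\bigl[\langle P_\alpha(x)\xi,f(x_i)P_\beta(x)\xi\rangle\bigr]_{0\le\alpha,\beta\le m}>0 .
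\]
As $f$ is a uniform limit of polynomials, this is an open condition on $\omega$. By (H3), $f(\theta(X_i))$ has rank at most $m$ for large $N$, so $\omega_N$ does not satisfy it. \qed

\begin{remark}\label{rem:subseq}
Any sequence of data has a subsequence satisfying (H2), by compactness. For (H3), extract further so that $n_{N,i}(J)$ converges in $\{0,1,\dots,\infty\}$ for every open interval $J$ with rational endpoints. Let $m_i(y)$ be the smallest of these limits over the intervals containing $y$. The bound for open sets follows by taking disjoint intervals around finitely many points. The bound for closed sets follows by extracting a finite cover from the intervals that attain the minima.
\end{remark}

\section{LDP for several conditioned matrices}\label{sec:cond}

We work under the assumptions of Theorem \ref{thm:cond} and write $s_N=\tau NM$. Then $N/s_N\to1/t$ and $M/s_N\to0$, with the convention $1/\infty=0$.

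\subsection{The eigenvalues}
The following proposition extends \cite[Theorem 1.3]{Pan25} to our range of $\tau$ and $V$. Its proof follows the scheme of \cite{BG,Pan25}, with a compactification in the spirit of \cite{Hardy} in place of exponential tightness.

\begin{proposition}\label{prop:eig}
The function \eqref{eq:cond} is integrable for large $N$. The measure $L_M$ satisfies an LDP on $\cM(\Rb)$ with speed $s_N$ and good rate function $I_V$.
\end{proposition}

\begin{proof}
The function \eqref{eq:cond} equals $e^{-s_NH_N(\lambda)}$, where
\[
H_N(\lambda)=\int\Bigl(g(x)+\frac MN\log x^2\Bigr)dL_M(x)-\frac1{NM}\sum_{j<k}\log\bigl((\lambda_j-\lambda_k)^2\bigr).
\]
Let $\rho_N$ be the image of $e^{-s_NH_N}d\lambda$ under $\lambda\mapsto L_M$. We apply Lemma \ref{lem:local} with $H(\mu)=\int g\,d\mu$.

\medskip
\noindent\textbf{Upper bound.}
Put
\[
g_\varepsilon(x)=g(x)-\varepsilon\log\frac{1+x^2}{x^2}-\varepsilon\log(1+x^2).
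\]
For small $\varepsilon>0$, condition \eqref{eq:V} shows that $g_\varepsilon$ tends to $+\infty$ at $0$ and at $\pm\infty$. So $\mu\mapsto\int g_\varepsilon\,d\mu$ is lower semicontinuous and bounded below, and it increases to $H$ as $\varepsilon\downarrow0$. Since $(x-y)^2\le(1+x^2)(1+y^2)$,
\[
H_N(\lambda)\ge\int\Bigl(g(x)-\frac MN\log\frac{1+x^2}{x^2}\Bigr)dL_M(x).
\]
As soon as $M/N\le\varepsilon$ and $M/s_N\le\varepsilon$, it follows that
\[
e^{-s_NH_N(\lambda)}\le\exp\Bigl(-s_N\int g_\varepsilon\,dL_M\Bigr)\prod_{j=1}^M\frac1{1+\lambda_j^2}.
\]
Thus $\rho_N(O)\le\pi^M\exp(-s_N\inf_{\nu\in O}\int g_\varepsilon\,d\nu)$ for every open $O$. As $\pi^M=e^{o(s_N)}$, this proves integrability and the upper bound.

\medskip
\noindent\textbf{Lower bound.}
Let $H(\mu)<\infty$ and let $O$ be an open neighbourhood of $\mu$. The measure $\mu$ conditioned on $\{1/R\le|x|\le R\}$ converges to $\mu$ as $R\to\infty$, and the corresponding values of $H$ converge to $H(\mu)$. So we may assume that $\mu$ has compact support in $\R\setminus\{0\}$. Choose points $z_1\le\dots\le z_M$ in this support whose empirical measures converge to $\mu$. For small $\delta>0$, consider the box
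\[
z_j+\frac{(2j-1)\delta}{2M}\le\lambda_j\le z_j+\frac{2j\delta}{2M},\qquad1\le j\le M .
\]
On it, $|\lambda_j-z_j|\le\delta$, and $\lambda_k-\lambda_j\ge(k-j)\delta/(2M)$ for $j<k$. Since $\sum_{m=1}^M\log(m/M)\ge-M$, the double sum in $H_N$ is at least $-C_\delta M^2$ for a constant $C_\delta$. Hence, for small $\delta$ and large $N$, we have uniformly on the box
\[
L_M\in O,\qquad H_N(\lambda)\le H(\mu)+\eta(\delta)+o(1),
\]
where $\eta(\delta)\to0$ as $\delta\to0$. The same holds on the $M!$ disjoint images of the box under permutations of the coordinates. Their total volume is $M!\,(\delta/(2M))^M\ge(\delta/(2e))^M=e^{-o(s_N)}$. Letting $N\to\infty$ and then $\delta\to0$ gives the lower bound.
\end{proof}

\subsection{Proving Theorem \ref{thm:cond}}
Let $L_M(1),\dots,L_M(d)$ be the marginals of $\omega_N^\tau$. They are independent and depend only on the eigenvalues. Conditionally on the eigenvalues we have a Vortex model with ranks at most $M=o(N)$, so (H1) holds for every choice of eigenvalues. Propositions \ref{prop:upper} and \ref{prop:lower} apply to every admissible sequence of such choices. By selecting a nearly extremal choice for each $N$, we see that their bounds are uniform over the admissible eigenvalues. We now verify the hypotheses of Lemma \ref{lem:local}.

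\medskip
\noindent\textbf{Upper bound.}
Let $\omega\in\cS_d$ and $\gamma_i<I_V(\mu_i)$. By Proposition \ref{prop:eig} there are neighbourhoods $O_i$ of $\mu_i$ with $\PP(L_M(i)\in O_i)\le e^{-s_N(\gamma_i-o(1))}$. For $t=\infty$, independence already gives the required bound. For $t<\infty$, let $\gamma<\cI(\omega)$ and take $O$ from Proposition \ref{prop:upper}. Conditioning on the eigenvalues, we get
\[
\PP\bigl(\omega_N^\tau\in O,\ L_M(i)\in O_i\text{ for all }i\bigr)\le e^{-N(\gamma-o(1))}\prod_ie^{-s_N(\gamma_i-o(1))}.
\]
The right side equals $\exp\bigl(-s_N(\sum_i\gamma_i+\gamma/t-o(1))\bigr)$, as required.

\medskip
\noindent\textbf{Lower bound.}
Let $I^t(\omega)<\infty$ and let $O$ be a neighbourhood of $\omega$. Take $\gamma$, $O_i$, $J_l$ and $k_{i,l}$ from Proposition \ref{prop:lower}. Let $\nu$ be a finitely supported probability measure on $\R\setminus\{0\}$ that charges every $\theta^{-1}J_l$. For small $\delta>0$, the measure $\mu_i^\delta=(1-\delta)\mu_i+\delta\nu$ belongs to the open set
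\[
O_i'=\bigl\{\mu\in O_i:\ \mu(\theta^{-1}J_l)>\tfrac\delta2\,\nu(\theta^{-1}J_l)\text{ for all }l\bigr\}.
\]
Since $M\to\infty$, for large $N$ the condition $L_M(i)\in O_i'$ implies $n_{N,i}(J_l)\ge k_{i,l}$ for all $l$. Therefore
\[
\PP(\omega_N^\tau\in O)\ge e^{-N(\gamma+o(1))}\prod_i\PP(L_M(i)\in O_i').
\]
By Proposition \ref{prop:eig},
\[
\liminf_{N\to\infty}\frac1{s_N}\log\PP(\omega_N^\tau\in O)\ge-\frac\gamma t-\sum_iI_V(\mu_i^\delta).
\]
The functional $I_V$ is affine and $I_V(\nu)<\infty$, so $I_V(\mu_i^\delta)\to I_V(\mu_i)$ as $\delta\to0$. If $t<\infty$, then $\gamma/t\le\cI(\omega)/t$. If $t=\infty$, then $\gamma/t=0$ because $\gamma$ is finite. In both cases the lower limit is at least $-I^t(\omega)$. \qed

\section{A proof of Theorem \ref{thm:entropy}}\label{sec:entropy}

We represent a bounded tuple on its GNS space $\cH$, with cyclic vector $\xi$. The operators $a_i$ and $x_i=\theta(a_i)$ generate the same $C^*$-algebra and have the same range. So $E_i=\overline{Qa_i\cH}$ in Definition \ref{def:I}.

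\begin{lemma}\label{lem:indep}
Divide $a_1,\dots,a_d$ into groups. The groups are Boolean independent if and only if $a_iQa_j=0$ whenever $a_i$ and $a_j$ lie in different groups. This identity is equivalent to $E_i\perp E_j$.
\end{lemma}

\begin{proof}
Boolean independence is equivalent to the factorization
\[
\varphi(P(a)a_ia_jP'(a))=\varphi(P(a)a_i)\,\varphi(a_jP'(a))
\]
for all such $i,j$ and all monomials $P,P'$. The difference of the two sides is $\langle P(a)^*\xi,a_iQa_jP'(a)\xi\rangle$. By cyclicity, it vanishes for all $P,P'$ if and only if $a_iQa_j=0$. Finally, $a_iQa_j=(Qa_i)^*(Qa_j)$.
\end{proof}

\noindent\textbf{Additivity.}
By Lemmas \ref{lem:indep} and \ref{lem:J}(a), $\cI(a)=0$ if and only if $a_1,\dots,a_d$ are Boolean independent. This is the last assertion of (a).

For the other assertions, write $a=(a_1,\dots,a_k)$ and $b=(a_{k+1},\dots,a_d)$, and let $\cH$ and the $E_i$ refer to the whole tuple. Let $\cH_a\subset\cH$ be the cyclic subspace of $a$. The spaces defining $\cI(a)$ are $\overline{Qa_i\cH_a}\subset E_i$ for $i\le k$, and similarly for $b$. Lemma \ref{lem:J} gives
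\begin{equation}\label{eq:super}
\cI(a,b)\ge\cI(a)+\cI(b)+\cJ(E',E'').
\end{equation}
This proves subadditivity. If $\Gamma(a,b)=\Gamma(a)+\Gamma(b)>-\infty$, then $\cJ(E',E'')=0$. So $E'\perp E''$, and $a$ and $b$ are Boolean independent by Lemma \ref{lem:indep}.

Conversely, suppose that they are Boolean independent. Then $\cJ(E',E'')=0$, and $a_ia_j=a_i\xi\xi^*a_j$ for $i\le k<j$. Let $P$ be a monomial beginning with $a_i$, where $i\le k$, and let $P_0$ be its longest prefix in the letters of $a$. Then $P\xi$ is a multiple of $P_0\xi\in a_i\cH_a$. Hence $E_i=\overline{Qa_i\cH_a}$, and similarly for $b$. So \eqref{eq:super} is an equality, and $\Gamma(a,b)=\Gamma(a)+\Gamma(b)$.

\medskip
\noindent\textbf{Maximality.}
Let $a$ be centered and put $h_i=a_i\xi\in E_i$, so that $C_{ij}=\langle h_i,h_j\rangle$. Jensen's inequality and the choice $\mathbf e_i=(h_i/\|h_i\|)$ give
\begin{equation}\label{eq:two}
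\Gamma(a_i)\le\tfrac12\log C_{ii},\qquad\cI(a)\ge\sum_i\log C_{ii}-\log\det C .
\end{equation}
Hence $\Gamma(a)\le\frac12\log\det C$. The Bernoulli family attains this bound by \eqref{eq:bern}.

Suppose that $\Gamma(a)=\frac12\log\det C$, so that all the inequalities \eqref{eq:two} are equalities. The first ones give $a_i^2\xi=C_{ii}\xi$. The last one shows that adding a unit vector $e\in E_i\ominus\CC h_i$ to the normalized $h_j$ does not decrease their Gram determinant, which is positive. So every such $e$ is orthogonal to all the $h_j$. It follows that $h_j-C_{ii}^{-1}C_{ij}h_i$ is orthogonal to $E_i$ and to $\xi$, and thus lies in $\ker a_i$. Therefore
\[
a_ih_j=C_{ii}^{-1}C_{ij}\,a_i^2\xi=C_{ij}\,\xi .
\]
By cyclicity $\cH$ is spanned by $\xi,h_1,\dots,h_d$, and $a_i=\xi h_i^*+h_i\xi^*$. This proves (b).

\medskip
\noindent\textbf{Monotonicity.}
In the decomposition $\cH=\CC\xi\oplus\xi^\perp$, write
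\[
a_i=\begin{pmatrix}0&h_i^*\\h_i&z_i\end{pmatrix},\qquad\text{so that }E_i=\overline{\CC h_i+\ran z_i}.
\]
We use the standard realization of Boolean independent copies on $\CC\xi\oplus(\xi^\perp)^{\oplus n}$. The operator $a_i^{(k)}$ acts as $a_i$ on the sum of $\CC\xi$ and the $k$-th summand, and as $0$ on the other summands. The isometry given by $\xi\mapsto\xi$ and $h\mapsto n^{-1/2}(h,\dots,h)$ intertwines
\[
\begin{pmatrix}0&h_i^*\\h_i&n^{-1/2}z_i\end{pmatrix}
\]
with $s^{(n)}_i$. A closed subspace $\CC\xi\oplus L$ is invariant under these matrices exactly when $L$ contains every $h_i$ and is invariant under every $z_i$. This condition does not depend on $n$, so $\xi$ is cyclic for them in $\cH$. The spaces $E_i$ do not depend on $n$ either. Hence $\cI(s^{(n)})=\cI(a)$, and
\[
\Gamma(s^{(n)})=\sum_i\Gamma(s_i^{(n)})-\tfrac12\cI(a).
\]
For one bounded centered variable with variance $\sigma^2$ and finite entropy, the entropy of the normalized Boolean sums is non-decreasing \cite[Theorem 1.4(b)]{Pan25} and converges to $\log\sigma$ \cite[Theorem 1.2]{Pan26}. Applying this to each coordinate proves (c). \qed

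\begin{example}\label{ex:barron}
Let $\cH$ be spanned by unit vectors $\xi,h_1,h_2,f_1,f_2$ that are pairwise orthogonal, except that $\langle f_1,f_2\rangle=\rho\in(0,1)$. Let $a_i$ act on the span of $(\xi,h_i,f_i)$ by the invertible matrix
\[
\begin{pmatrix}0&1&0\\1&0&1\\0&1&1\end{pmatrix},
\]
and by $0$ on its orthogonal complement. The pair $(a_1,a_2)$ is centered with covariance $I$, and both $\Gamma(a_i)$ are finite. The vector $\xi$ is cyclic and $E_i$ is spanned by $h_i$ and $f_i$, so $\cI(a)=-\log(1-\rho^2)$. The laws of $s^{(n)}$ converge to that of the Bernoulli family with covariance $I$, whose entropy is $0$. However, $\Gamma(s^{(n)})\to\frac12\log(1-\rho^2)<0$.
\end{example}

\appendix
\section{Large deviations on a compact space}

Probability measures $\PP_n$ on a metric space satisfy an LDP with speed $s_n\to\infty$ and rate function $I\ge0$ if $I$ is lower semicontinuous and
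\[
\liminf_n\frac1{s_n}\log\PP_n(O)\ge-\inf_OI,\qquad\limsup_n\frac1{s_n}\log\PP_n(F)\le-\inf_FI
\]
for all open $O$ and closed $F$. The rate function is good if its sublevel sets are compact. We use the following standard criterion; compare \cite[Theorem 4.1.11]{DZ}.

\begin{lemma}\label{lem:local}
Let $\rho_n$ be nonzero finite Borel measures on a compact metric space $\mathcal X$. Let $H:\mathcal X\to(-\infty,\infty]$ be bounded below. Assume that for every $x\in\mathcal X$:
\begin{enumerate}[leftmargin=20pt,label=(\alph*)]
\item for each real $\gamma<H(x)$, some neighbourhood $O$ of $x$ satisfies $\limsup_ns_n^{-1}\log\rho_n(O)\le-\gamma$;
\item every neighbourhood $O$ of $x$ satisfies $\liminf_ns_n^{-1}\log\rho_n(O)\ge-H(x)$.
\end{enumerate}
Then $H$ is lower semicontinuous and $s_n^{-1}\log\rho_n(\mathcal X)\to-\min H$. In particular, $\min H=0$ if the $\rho_n$ are probability measures. Whenever $\min H<\infty$, the measures $\rho_n/\rho_n(\mathcal X)$ satisfy an LDP with speed $s_n$ and good rate function $H-\min H$.
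\end{lemma}

\begin{proof}
By (b), we have $H\ge\gamma$ on the interior of the neighbourhood in (a). So $H$ is lower semicontinuous, and its sublevel sets are compact. Condition (b) gives the lower bound for $\rho_n$ on open sets. Condition (a) and a finite covering give the upper bound on closed sets. Applying both bounds to $\mathcal X$ yields the limit of the total mass, and the LDP follows.
\end{proof}

\end{document}
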